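\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Fh}{\widehat{F}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\refsurvey}[1]{\textbf{#1}}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}

\title{A short proof of the slope heuristics for biased models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

In the rejoinder to the discussion of his survey on minimal penalties,
\citet[Theorem~1]{rejoinder} shows that the slope heuristics remains valid when every model is biased.
His theorem has four conclusions: the two sides of a dimension jump, and two oracle inequalities.
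This note proves all four from scratch, with the same constants, by deducing them from a single
inequality between the selected model and an arbitrary one.
That inequality yields one bound covering both sides of the jump.
It is also a quadratic inequality, and solving it yields one bound on the \emph{unsquared} loss
that contains both oracle inequalities.
The only outside tools are the usual Gaussian and chi-square tail bounds.

Below, bold numbers point to the survey \citep{survey}, and Section~R.1 is the first section of the rejoinder.

\section{The slope heuristics for biased models (Sections \refsurvey{2} and R.1)}

We observe $Y = F + \varepsilon \in \R^n$, where $F$ is deterministic,
$\varepsilon \sim \mathcal{N}(0,\sigma^2 I_n)$ and $\sigma>0$.
Let $(S_m)_{m \in \M}$ be a finite family of linear subspaces of $\R^n$.
Write $D_m$ for the dimension of $S_m$, $\Pi_m$ for the orthogonal projection onto it, and $\Fh_m = \Pi_m Y$.
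For each $C \geq 0$, pick any
\begin{equation} \label{eq.mh}
\mh(C) \in \argmin_{m \in \M} \Bigl\{ \frac{1}{n} \norm{\Fh_m - Y}^2 + C \frac{D_m}{n} \Bigr\} \, .
\end{equation}
Here is the theorem, with Eq.~\refsurvey{(17)}--\refsurvey{(18)} written out as
Eq.~\eqref{eq.oracle.all}--\eqref{eq.oracle.opt}.

\begin{theorem}[\citealp{rejoinder}] \label{thm.main}
Let $m_1$ minimize $n^{-1}\norm{(I_n - \Pi_m)F}^2$ over $\M$, and call the minimum~$B$.
Suppose that some model satisfies $D_m \leq D_{m_1}/20$.
Let $m_2$ minimize the same quantity among such models, and call this minimum~$B'$.
Given $\gamma \geq 0$, define $\eta_n^-$ and $\eta_n^+$ by\footnote{If $D_{m_1}=0$, read
$\eta_n^{\pm}=+\infty$. Then Eq.~\eqref{eq.jump.below}--\eqref{eq.jump.above} are empty statements
and step~2 of the proof is not needed.}
\begin{align*}
\sigma^2 \eta_n^- &= \frac{n}{D_{m_1}} \bigl( 57 \sigma \sqrt{B} + 41 \sigma^2 \bigr) \sqrt{\frac{\gamma \log(n)}{n}} \, , \\
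\sigma^2 \eta_n^+ &= \frac{n}{D_{m_1}} \biggl[ 20 (B'-B) + \bigl( 114 \sigma \sqrt{B'} + 82 \sigma^2 \bigr) \sqrt{\frac{\gamma \log(n)}{n}} \, \biggr] \, .
\end{align*}
Set $h(u) = 10/(u-1)^4$ for $1<u<2$ and $h(u) = u^3$ for $u \geq 2$.
There is an integer $n_0(\gamma)$ such that, for $n \geq n_0(\gamma)$, on one event of probability at least
$1 - 4 \card(\M) n^{-\gamma}$,
\begin{align}
\label{eq.jump.below}
\forall C \leq (1-\eta_n^-)\sigma^2 \, , \qquad & D_{\mh(C)} \geq \frac{9 D_{m_1}}{10} \, , \\
\label{eq.jump.above}
\forall C \geq (1+\eta_n^+)\sigma^2 \, , \qquad & D_{\mh(C)} \leq \frac{D_{m_1}}{10} \, , \\
\label{eq.oracle.all}
\forall C > \sigma^2 \, , \qquad & \frac{1}{n} \norm{\Fh_{\mh(C)} - F}^2
\leq h\Bigl( \frac{C}{\sigma^2} \Bigr) \biggl[ \min_{m \in \M} \frac{1}{n} \norm{\Fh_m - F}^2 + \frac{20 \sigma^2 \gamma \log(n)}{n} \biggr] \, ,
\end{align}
and, whenever $0 < \eta \leq 1/2$ and $(2-\eta)\sigma^2 \leq C \leq (2+\eta)\sigma^2$,
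\begin{equation} \label{eq.oracle.opt}
\frac{1}{n} \norm{\Fh_{\mh(C)} - F}^2
\leq (1+3\eta) \min_{m \in \M} \frac{1}{n} \norm{\Fh_m - F}^2 + \frac{880 \sigma^2 \gamma \log(n)}{\eta n} \, .
\end{equation}
\end{theorem}

\begin{proof}
Dividing $Y$ and $F$ by $\sigma$, and $C$ by $\sigma^2$, we may take $\sigma = 1$.
Put $x = \gamma \log(n)$, and choose $n_0(\gamma)$ so that $x \leq n/1600$ for all $n \geq n_0(\gamma)$.
We may assume $x>0$, since the probability bound is negative otherwise.
Throughout, $c = C-1$, $\mh = \mh(C)$, and
\[
b_m = \norm{(I_n - \Pi_m)F} \, , \qquad
d_m = \sqrt{D_m} \, , \qquad
v_m = \norm{\Pi_m \varepsilon} \, , \qquad
L_m = \langle \varepsilon , (I_n - \Pi_m)F \rangle \, .
\]

\paragraph{Step 1: the basic inequality}
We have $L_m \sim \mathcal{N}(0,b_m^2)$ and $v_m^2 \sim \chi^2(D_m)$.
By the Gaussian tail bound and the chi-square tail bounds of \citet[Lemma~1]{LM},\footnote{These are
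plain Chernoff bounds. For $Z \sim \chi^2(d^2)$ with $d>0$, the function
$\log \E[ e^{\lambda(Z-d^2)} ] = -d^2 [\lambda + \frac12 \log(1-2\lambda)]$ is at most
$d^2\lambda^2/(1-2\lambda)$ on $[0,1/2)$ and at most $d^2\lambda^2$ on $(-\infty,0]$.
Markov's inequality with $\lambda = \sqrt{x}/(d+2\sqrt{x})$ gives $\P(Z-d^2 > 2\sqrt{x}\,d+2x) \leq e^{-x}$,
and with $\lambda = -\sqrt{x}/d$ it gives $\P(Z-d^2 < -2\sqrt{x}\,d) \leq e^{-x}$.
For $d=0$ both events are empty.}
each of the four inequalities
\begin{equation} \label{eq.event}
-\sqrt{2x}\, b_m \leq L_m \leq \sqrt{2x}\, b_m \, , \qquad
-2\sqrt{x}\, d_m \leq v_m^2 - d_m^2 \leq 2\sqrt{x}\, d_m + 2x
\end{equation}
fails with probability at most $e^{-x} = n^{-\gamma}$.
We work on the event where they hold for every $m \in \M$.
It has the required probability and does not depend on~$C$.

Expanding $\norm{(I_n-\Pi_m)(F+\varepsilon)}^2$ gives
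\[
\norm{\Fh_m - Y}^2 + C D_m = \norm{\varepsilon}^2 + (b_m^2 + c\, d_m^2) + 2 L_m - (v_m^2 - d_m^2) \, .
\]
Since $\mh$ minimizes this quantity, Eq.~\eqref{eq.event} shows that for all $C \geq 0$ and $m \in \M$,
\begin{equation} \label{eq.basic}
(b_{\mh}^2 + c\, d_{\mh}^2) - (b_m^2 + c\, d_m^2)
\leq 2\sqrt{2x}\, (b_{\mh} + b_m) + 2\sqrt{x}\, (d_{\mh} + d_m) + 2x \, .
\end{equation}

\paragraph{Step 2: the dimension jump (proof of Eq.~\eqref{eq.jump.below}--\eqref{eq.jump.above})}
As $b_{\mh} \geq b_{m_1} \geq 0$, we have
\[
b_{\mh}^2 - b_{m_1}^2 \geq (b_{\mh} - b_{m_1})^2 \geq 2\sqrt{2x}\, (b_{\mh} - b_{m_1}) - 2x \, .
\]
Subtracting this from Eq.~\eqref{eq.basic} eliminates $b_{\mh}$.
Since $b_{m_1} \leq b_m$, all dimensions are at most~$n$, and $4x \leq 0.1\sqrt{nx}$, we are left with
\begin{equation} \label{eq.dim}
c\, (D_{\mh} - D_m) \leq b_m^2 - b_{m_1}^2 + \bigl( 5.7\, b_m + 4.1 \sqrt{n} \bigr) \sqrt{x} =: \Delta_m \, .
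\end{equation}
Here $\Delta_m>0$, and the thresholds of the theorem are exactly
$\eta_n^- = 10 \Delta_{m_1}/D_{m_1}$ and $\eta_n^+ = 20 \Delta_{m_2}/D_{m_1}$.
Thus $c \leq -\eta_n^-$ gives $D_{m_1} - D_{\mh} \leq \Delta_{m_1}/|c| \leq D_{m_1}/10$,
and $c \geq \eta_n^+$ gives $D_{\mh} \leq D_{m_2} + \Delta_{m_2}/c \leq D_{m_1}/10$.

\paragraph{Step 3: the oracle inequalities (proof of Eq.~\eqref{eq.oracle.all}--\eqref{eq.oracle.opt})}
Let $c>0$ and $\kappa = \max\{c,1/c\}$. Consider the three lengths
\[
r_m = \norm{\Fh_m - F} = \sqrt{b_m^2 + v_m^2} \, , \qquad
\rho_m = \sqrt{b_m^2 + d_m^2} \, , \qquad
N_m = \sqrt{\frac{b_m^2 + c\, d_m^2}{\min\{1,c\}}} \, .
\]
By Eq.~\eqref{eq.event}, $v_m^2 \leq (d_m + 2\sqrt{x})^2$, and if $v_m < d_m$ then
$d_m - v_m \leq (d_m^2 - v_m^2)/d_m \leq 2\sqrt{x}$.
So the triangle inequality in $\R^2$ and the definition of $\kappa$ give, respectively,
\begin{equation} \label{eq.lengths}
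|r_m - \rho_m| \leq |v_m - d_m| \leq 2\sqrt{x}
\qquad \text{and} \qquad
\rho_m \leq N_m \leq \sqrt{\kappa}\, \rho_m \, .
\end{equation}
Divide Eq.~\eqref{eq.basic} by $\min\{1,c\} \geq 1/\kappa$, and use
$\sqrt{2}\, b_m + d_m \leq \sqrt{3}\, \rho_m \leq \sqrt{3}\, N_m$ for both models.
With $s = \kappa\sqrt{3x}$, this gives
\[
N_{\mh}^2 - N_m^2 \leq 2s\, (N_{\mh} + N_m) + 2\kappa x \, ,
\qquad \text{that is,} \qquad
(N_{\mh} - s)^2 \leq (N_m + s)^2 + 2\kappa x \, .
\]
Hence $N_{\mh} \leq N_m + 2s + \sqrt{2\kappa x} \leq N_m + 5\kappa\sqrt{x}$.
By Eq.~\eqref{eq.lengths}, for every $m \in \M$,
\begin{equation} \label{eq.root}
r_{\mh} \leq 2\sqrt{x} + \sqrt{\kappa}\, (r_m + 2\sqrt{x}) + 5\kappa\sqrt{x}
\leq \sqrt{\kappa}\, r_m + 9\kappa\sqrt{x} \, .
\end{equation}
It remains to square. By Cauchy--Schwarz,
$r_{\mh}^2 \leq (\kappa + \theta)(r_m^2 + 81\kappa^2 x/\theta)$ for any $\theta>0$.

For Eq.~\eqref{eq.oracle.all}, take $\theta = 5\kappa^2$, so that $r_{\mh}^2 \leq 6\kappa^2 (r_m^2 + 20x)$.
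This suffices, because $\kappa \geq 1$ and $h(C)$ equals either $10\kappa^4$ or
$(\kappa+1)^3 = 6\kappa^2 + (\kappa-1)^3 + 2$.

For Eq.~\eqref{eq.oracle.opt}, take $\theta = \eta$.
Since $\kappa \leq 1/(1-\eta) \leq 1+2\eta \leq 2$, we get
$r_{\mh}^2 \leq (1+3\eta)\, r_m^2 + 810\, x/\eta$.
\end{proof}

The proof gives more than was asked.
In the original units, Eq.~\eqref{eq.root} says that, on the same event and for every $C>\sigma^2$,
\begin{equation} \label{eq.root.units}
\norm{\Fh_{\mh(C)} - F} \leq \sqrt{\kappa}\, \min_{m \in \M} \norm{\Fh_m - F} + 9 \kappa \sigma \sqrt{\gamma \log(n)} \, ,
\qquad
\kappa = \max \Bigl\{ \frac{C-\sigma^2}{\sigma^2} , \frac{\sigma^2}{C-\sigma^2} \Bigr\} \, .
\end{equation}
This bound uses neither $n \geq n_0(\gamma)$ nor the models $m_1$ and $m_2$.

Its leading constant cannot be lowered.
Take $\sigma=1$, the two models $\{0\}$ and $\R^n$, and $\norm{F}^2 = \lambda n$ with $\lambda>0$ fixed.
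As $n \to \infty$, their criteria in Eq.~\eqref{eq.mh} tend in probability to $1+\lambda$ and $1+c$,
and their losses $r_m^2/n$ tend to $\lambda$ and~$1$.
So the ratio $r_{\mh}^2/\min_m r_m^2$ tends to $\lambda$ if $1<\lambda<c$, and to $1/\lambda$ if $c<\lambda<1$,
while the remainder in Eq.~\eqref{eq.root.units} is negligible.
Both limits approach $\kappa$ as $\lambda \to c$.
For $c=1$, the ratio is trivially at least $\kappa=1$.

\section{Related arguments (Sections \refsurvey{2.6} and \refsurvey{2.7})}

\subsection{The earlier proof (Sections \refsurvey{2.7} and R.1)}

The slope heuristics is due to \citet{BM}.
The only earlier proof of Theorem~\ref{thm.main} that I know is that of \citet{rejoinder}.
It modifies the proof in Section~\refsurvey{2.7}, which draws on \citet{BM} and \citet{AB}.
Three ingredients above are taken from it:
the control of $L_m$ and $v_m^2$ by a union bound,
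the use of $m_1$ and $m_2$ as competitors,
and the elementary inequality that opens step~2.

The saving lies in what is done with them.
The earlier proof first bounds the distance from the criterion to a deterministic one (Eq.~\refsurvey{(25)}).
It then treats each side of the jump separately, with an upper bound at the competitor and a uniform lower bound
over the models to be excluded (steps 2.2' and 2.3' of Section~R.1).
Eq.~\eqref{eq.dim} replaces these four bounds, because it holds whatever the sign of~$c$.

The larger saving concerns the oracle inequalities.
The error in Eq.~\refsurvey{(25)} is at least of order $\sigma^2\sqrt{x/n}$ even for small models,
which is too large for Eq.~\eqref{eq.oracle.all}--\eqref{eq.oracle.opt}.
These therefore come from a separate argument with several substeps, step~3 of Section~\refsurvey{2.7},
which the rejoinder imports.
Here Eq.~\eqref{eq.basic} retains $d_{\mh}$ and $d_m$, so it serves both purposes.
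Completing one square handles every $C>\sigma^2$ at once,
and the two oracle inequalities are two ways of squaring the result.

\subsection{Oracle inequalities for the unsquared loss}

Working with norms rather than their squares is a classical idea.
\citet{MR}, for instance, use it to concentrate $\norm{\Pi_m\varepsilon}$ in their study of the minimal
penalty under Rademacher noise.
The closest result to Eq.~\eqref{eq.root.units} that I know is in \citet[Section~3.3]{BZ}; see also \citet{Bel}.
For Mallows' $C_p$, which is the case $C=2\sigma^2$ and $\kappa=1$, they bound the expectation of
$\norm{\Fh_{\mh}-F} - \min_m \norm{\Fh_m-F}$ by a multiple of $\sigma\sqrt{\log\card(\M)}$,
for estimators more general than projections.
Eq.~\eqref{eq.root.units} is a high-probability bound of this kind for projections,
valid simultaneously for all constants above the minimal one.
None of the results of this subsection is used in the proof.

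\end{document}
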